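\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bmu}{\bar\mu}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Agent Participation in Federated Learning with Arbitrary Data Means:\\
Exact Equilibrium in an Optimal Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the participation game of Yi, Niu and Wei, each of $m$ agents either joins a
federated learning system or trains alone. When the data means are evenly spaced
and the equilibrium size is unique and odd, they show that a myopic strategy
reaches a neighborhood of a Nash equilibrium. We remove both assumptions and
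strengthen the conclusion. For arbitrary real means, a staggered version of their
strategy, which uses the same broadcast and no coordinator, reaches an
\emph{exact} equilibrium within $2m$ stages. The constant is optimal: every
dynamics made of profitable switches needs $2m-O(m/\log m)$ stages in the worst
case. The unmodified strategy can cycle at Hamming distance $m/3$ from every
equilibrium. Nevertheless, at all but $O(m)$ stages, the gain from deviating is at
most inversely proportional to the participation over the last two stages. For
social cost, we show that the price of stability is exactly $2$ in every
dimension. Started from one random agent, the staggered strategy ends within a
factor $3$ of the optimum in expectation, and this factor is also tight.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Federated learning (FL) lets several agents train one model without pooling their
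raw data \cite{mcmahan}. A participant benefits from the samples of the others,
but receives a model fitted to the group's distribution instead of its own. When
participation is voluntary, each agent weighs these two effects, and its decision
changes the comparison for everyone else.

Several game-theoretic models describe this tension. Donahue and Kleinberg
\cite{dk1,dk2} study partitions of the agents into federating coalitions and bound
the price of anarchy. Hasan \cite{hasan} obtains stable partitions from a
potential induced by transfers. In \cite{pss} and \cite{acl}, heterogeneous agents
choose how much data to contribute. Outside FL, agents with spatial preferences
form groups in jurisdiction models \cite{blsw} and in hedonic clustering games
\cite{fln,dlsw}. These games differ from ours in their actions and costs.

The closest work is that of Yi, Niu and Wei \cite{ynw}, who introduced the game
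studied here. They assume that the data means form an arithmetic progression and
that all nonempty equilibria have the same odd size $k^*$. Under these assumptions,
the nonempty equilibria maximize welfare \cite[Theorem~2]{ynw}. They also analyze a
\emph{myopic strategy}, in which all agents simultaneously best respond to the
previous stage. From a nonempty start, play eventually stays within one agent's
action of an equilibrium \cite[Theorem~4]{ynw}, although it may alternate forever
between $k^*-1$ and $k^*+1$ participants. They leave unevenly spaced means open,
and we know of no later work that treats this case.

This leaves three questions for arbitrary means: a) does a nonempty equilibrium
exist, and how efficient is the best one; b) what remains of the convergence
theorem for the myopic strategy; and c) can agents with the same limited
information reach an exact equilibrium, and how quickly? We answer them as follows.

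\begin{itemize}
\item \textbf{Equilibrium and Social Welfare}: for means in $\mathbb R^d$, a
nonempty equilibrium always exists (Theorem~\ref{thm:NE}). Some equilibrium costs
at most twice the optimum, and the factor $2$ is tight (Theorem~\ref{thm:pos}).
\item \textbf{The Myopic Strategy}: for arbitrary real means, convergence to a
neighborhood in the sense of \cite{ynw} fails (Example~\ref{ex:cycle}). It holds
when closeness is measured by the gain from deviating (Theorem~\ref{thm:myopic}).
\item \textbf{Exact Convergence in Optimal Time}: our main result is that a
staggered myopic strategy reaches an exact equilibrium within $2m$ stages, for all
real means and all initial states (Theorem~\ref{thm:main}). No dynamics made of
profitable switches has a smaller leading constant (Theorem~\ref{thm:lower}). From
a single random participant, the expected final cost is at most three times the
optimum (Theorem~\ref{thm:seed}).
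\end{itemize}

We borrow several tools. Our potential combines the sum-of-squares update behind
Hartigan's clustering method \cite{hartigan,tv} with a harmonic term of the kind
used by Rosenthal \cite{rosenthal}. Bounding the price of stability through a
potential minimizer is the method of \cite{adktwr}. The first stage of our
strategy is one step of flat-kernel mean shift \cite{cheng,hfs}, whose objective
is the function $Q$ below. Moving in one direction at a time is a classical device
for supermodular games \cite{topkis,acfv}. Here the useful order is on the two
endpoints of the participant set, since an entry at one end can cause an exit at
the other.

\section{Stage Game}

\subsection{Problem Formulation}

There are $m\ge2$ agents with $n$ samples each. The data of agent $i$ have mean
$\mu_i\in\mathbb R^d$. The means are arbitrary and may coincide, and $\|\cdot\|$
is the Euclidean norm. We identify a strategy profile, or \emph{state}, with its
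participant set $\Omega\subseteq\{1,\dots,m\}$. Agents in $\Omega$ are
\emph{members}, and the others are \emph{outsiders}. For $\Omega\ne\emptyset$, let
$\bmu(\Omega)=|\Omega|^{-1}\sum_{j\in\Omega}\mu_j$. As in \cite{ynw}, for a
constant $a>0$, the cost of agent $i$ is
\[
c_i(\Omega)=\begin{cases}
\dfrac{a}{n|\Omega|}+\|\mu_i-\bmu(\Omega)\|,& i\in\Omega,\\[2mm]
a/n,& i\notin\Omega .
\end{cases}
\]
Dividing all means and costs by $a/n$, we assume that $a/n=1$.

A \emph{switch} is a change of action by one agent. Its \emph{gain} is the
resulting decrease in that agent's cost when the other actions are fixed. The
switch is \emph{profitable} if its gain is positive.

\subsection{Nash Equilibrium}

\begin{definition}
A state is an \emph{$\varepsilon$-equilibrium} if no switch has gain greater than
$\varepsilon$. It is a (pure Nash) \emph{equilibrium} if this holds with
$\varepsilon=0$.
\end{definition}

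A sole member pays $1$, as an outsider does. Thus the empty state is always an
equilibrium. To study the other states, write $H_k=\sum_{j=1}^k1/j$ and define
\[
\Phi(\Omega)=\sum_{i\in\Omega}\|\mu_i-\bmu(\Omega)\|^2+(m-|\Omega|)+H_{|\Omega|}
\qquad(\Omega\neq\emptyset).
\]

\begin{lemma}\label{lem:switch}
Let $|A|=k\ge1$, $i\notin A$ and $\rho=\|\mu_i-\bmu(A)\|$. Then
\[
c_i(A\cup\{i\})-c_i(A)=\frac{k}{k+1}(\rho-1),\qquad
\Phi(A\cup\{i\})-\Phi(A)=\frac{k}{k+1}(\rho^2-1).
\]
\end{lemma}

\begin{proof}
Adding $i$ moves the mean by $\rho/(k+1)$ and leaves it at distance $k\rho/(k+1)$
from $\mu_i$. This gives the first identity. The sum of squares grows by
$k\rho^2/(k+1)^2+k^2\rho^2/(k+1)^2=k\rho^2/(k+1)$. The other terms of $\Phi$
change by $-1+1/(k+1)$.
\end{proof}

In a nonempty state $\Omega$ of size $k$, we therefore have the thresholds of
\cite[Lemma~3]{ynw}:
\begin{align}
\text{an outsider $i$ profits from entering}&\iff\|\mu_i-\bmu(\Omega)\|<1,
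\label{eq:enter}\\
\text{a member $i$ profits from exiting}&\iff\|\mu_i-\bmu(\Omega)\|>1-1/k
\label{eq:exit}\\
&\iff k\ge2\text{ and }\|\mu_i-\bmu(\Omega\setminus\{i\})\|>1.\label{eq:loo}
\end{align}
For $y\in\mathbb R^d$, let $B(y)=\{i:\|\mu_i-y\|<1\}$.

\begin{theorem}\label{thm:NE}
Every sequence of profitable switches, made one at a time from a nonempty state,
is finite and visits only nonempty states. Every minimizer of $\Phi$ is a nonempty
equilibrium. Every nonempty equilibrium satisfies $\Omega=B(\bmu(\Omega))$.
\end{theorem}

\begin{proof}
A sole member does not profit from exiting. By Lemma~\ref{lem:switch}, each
profitable switch from a nonempty state strictly decreases $\Phi$. Since there are
finitely many states, the first two claims follow. The third follows from
\eqref{eq:enter} and \eqref{eq:exit}.
\end{proof}

Thus $\Phi$ is an ordinal potential in the sense of \cite{ms}. In an equilibrium,
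agents with equal means act alike, and on the line the members are consecutive.

\begin{remark}
Equal sample sizes cannot simply be dropped. Suppose that agent $i$ has $n_i$
samples and pays $1/n_i$ alone. As a member, it pays $1/\sum_{j\in\Omega}n_j$ plus
its distance to the sample-weighted mean. It then prefers to participate if its
distance to the weighted mean of the other members is below $1/n_i$, and to train
alone if that distance is above $1/n_i$. Take $(n_1,n_2,n_3)=(1,2,5)$ and
$(\mu_1,\mu_2,\mu_3)=(0,0.6,0.15)$. Agent 1 enters $\{2\}$ and $\{3\}$. Agent 2
enters $\{1,3\}$ and exits $\{1,2\}$. Agent 3 enters $\{1\}$ and exits $\{2,3\}$
and $\{1,2,3\}$. Hence no nonempty equilibrium exists.
\end{remark}

\subsection{Social Welfare Maximization}

Maximizing utilitarian welfare means minimizing the social cost
$C(\Omega)=\sum_ic_i(\Omega)$. We have $C(\emptyset)=m$ and otherwise
\[
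C(\Omega)=1+\sum_{i\in\Omega}\|\mu_i-\bmu(\Omega)\|+(m-|\Omega|).
\]
Let $\OPT=\min_\Omega C(\Omega)$. The cost involves distances, whereas $\Phi$
involves their squares. To compare them, define
\[
T(z)=\sum_{i=1}^m\min\{1,\|\mu_i-z\|\},\qquad
Q(z)=\sum_{i=1}^m\min\{1,\|\mu_i-z\|^2\}\le T(z).
\]
Singletons cost $m$, so some optimal state is nonempty. Let $z^*$ be its mean.
Then
\begin{equation}\label{eq:opt}
\OPT\ge1+T(z^*).
\end{equation}
Since the mean minimizes the sum of squared distances,
\begin{equation}\label{eq:ball}
\Phi(B(y))\le Q(y)+H_m\qquad\text{whenever }B(y)\ne\emptyset .
\end{equation}
Also, every equilibrium costs at most $m$, because each agent can secure cost $1$.

\begin{lemma}\label{lem:welfare}
Let $\Omega$ be an equilibrium of size $k\ge1$ with $\Phi(\Omega)\le Q(y)+H_m$,
and let $\eta=H_m-H_k$. Then $m-k\le Q(y)+\eta$, and for every $z\in\mathbb R^d$,
\[
C(\Omega)\le1+2T(z)-Q(z)+Q(y)+\eta .
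\]
\end{lemma}

\begin{proof}
Write $\bmu=\bmu(\Omega)$. Since $\Omega=B(\bmu)$, we have $C(\Omega)=1+T(\bmu)$
and $\Phi(\Omega)=Q(\bmu)+H_k$. Hence $m-k\le Q(\bmu)\le Q(y)+\eta$, and it
remains to prove
\begin{equation}\label{eq:TQ}
T(\bmu)-Q(\bmu)\le2T(z)-Q(z).
\end{equation}
Write $\bmu-z=\delta e$ with $\delta\ge0$ and $\|e\|=1$, and let
$\theta=\max\{1-\delta,0\}$. Let $h(v)=2v-v^2$ on $[0,1]$ and $h(v)=1$ for $v>1$.
This function is nondecreasing. For a member $i$, put
\[
\rho=\|\mu_i-\bmu\|<1,\qquad s=\langle\mu_i-\bmu,e\rangle,\qquad v=\|\mu_i-z\|.
\]
We claim that
\begin{equation}\label{eq:point}
\rho(1-\rho)+\theta s\le h(v).
\end{equation}

\paragraph{Case (I): $s\ge0$.}
Here $v^2=\rho^2+2\delta s+\delta^2\ge\rho^2$ and $\theta s\le\rho$. So the left
side is at most $h(\rho)\le h(v)$.

\paragraph{Case (II): $s<0$.}
The claim is clear if $v\ge1$, so let $v<1$. The vectors $\mu_i-\bmu$ and
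$\mu_i-z$ have the same component orthogonal to $e$, so $\rho\le|s|+v$. Also
$\delta\le\rho+v$, so $1-\rho\le\theta+v$. Using $|s|\le\rho$, we obtain
\[
\rho(1-\rho)\le|s|(\theta+v)+v(1-\rho)\le\theta|s|+v\le\theta|s|+h(v).
\]

Now sum \eqref{eq:point} over the members. The terms $s$ sum to zero, and
outsiders contribute nothing to $T(\bmu)-Q(\bmu)$. Thus the left sides sum to
$T(\bmu)-Q(\bmu)$. The right sides sum to at most
$\sum_{i=1}^mh(\|\mu_i-z\|)=2T(z)-Q(z)$. This proves \eqref{eq:TQ}.
\end{proof}

\begin{theorem}\label{thm:pos}
Every minimizer $\Omega$ of $\Phi$ satisfies $C(\Omega)\le2\,\OPT$. For every
$\varepsilon>0$, there is a game with $d=1$ in which every equilibrium costs at
least $(2-\varepsilon)\OPT$.
\end{theorem}

\begin{proof}
We have $\Phi(\Omega)\le Q(z^*)+H_m$. This follows from \eqref{eq:ball} if
$B(z^*)\ne\emptyset$. Otherwise $Q(z^*)=m$, which is the potential of a singleton.
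Apply Lemma~\ref{lem:welfare} with $y=z=z^*$, and note that $\eta\le\ln(m/k)$.

\paragraph{Case (I): $k\ge m/2$.}
Then $\eta\le1$, so $C(\Omega)\le2+2T(z^*)\le2\,\OPT$ by \eqref{eq:opt}.

\paragraph{Case (II): $k<m/2$.}
The function $x+\ln(m/x)$ increases for $x\ge1$. Hence
\[
T(z^*)\ge Q(z^*)\ge m-k-\ln(m/k)\ge m/2-\ln2 .
\]
Therefore $2\,\OPT\ge m\ge C(\Omega)$.

\medskip
For the lower bound, place $J^2$ agents at $0$ and $J$ agents at $1-1/J$. The
first group alone has social cost $J+1$. By \eqref{eq:enter}, neither group alone
is an equilibrium. So an equilibrium is either empty, with cost $J^2+J$, or
contains everyone, with cost $1+2J(J-1)/(J+1)$. Let $J\to\infty$.
\end{proof}

This answers the question in \cite[Remark~1]{ynw}. Without even spacing,
equilibrium and optimum no longer coincide, and the worst-case loss at the best
equilibrium is exactly a factor $2$.

\section{Repeated Game}

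\subsection{Problem Formulation}

From now on the means are real, as in \cite{ynw}, and $\mu_1\le\dots\le\mu_m$. The
game is played at stages $t=0,1,2,\dots$. After stage $t$, the server broadcasts
only the size $k_t$ and the mean $\bmu^t$ of the state $\Omega^t$.

\begin{definition}
A dynamics is \emph{improving} if every agent that changes its action at stage $t$
has a profitable switch in $\Omega^{t-1}$.
\end{definition}

An improving dynamics may be simultaneous or sequential, randomized, or scheduled
by a coordinator who knows all the means. It never leaves an equilibrium. In
particular, it never leaves the empty state.

\subsection{Myopic Strategy}

The myopic strategy of \cite{ynw} executes all profitable switches at once. By
\eqref{eq:enter} and \eqref{eq:exit}, if $\Omega^t\ne\emptyset$, then
\begin{equation}\label{eq:sandwich}
\{i:|\mu_i-\bmu^t|\le1-1/k_t\}\subseteq\Omega^{t+1}\subseteq B(\bmu^t).
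\end{equation}
With uneven spacing, this strategy need not come close to any equilibrium profile.

\begin{example}\label{ex:cycle}
Place $m/3$ agents at each of $-x$, $0$ and $x$, where $x=1-1/(2m)$, and start
from the middle group. Both outer groups enter because $x<1$, and then both exit
because $x>1-1/m$. This repeats forever. Equilibria are unions of groups, and
neither state of the cycle is an equilibrium. Hence both states differ from every
equilibrium in at least $m/3$ actions.
\end{example}

In this example the gain of every switch is $O(1/m)$. We show that small gains are
the rule. The reason is that a large movement of the mean can never be fully
undone.

\begin{lemma}\label{lem:barrier}
Suppose that all agents follow the myopic strategy, that $\Omega^t$ and
$\Omega^{t+1}$ are nonempty, and that $\bmu^{t+1}-\bmu^t\ge1/k_t+2/k_{t+1}$. Then
$\bmu^u>\bmu^t+1/k_t$ for every $u>t$ with $\Omega^u\ne\emptyset$.
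\end{lemma}

\begin{proof}
Translate so that $\bmu^t=0$. Put $b=1/k_t$, $A=\Omega^{t+1}$ and
$g(S)=\sum_{i\in S}(\mu_i-b)$. The hypothesis says that $g(A)\ge2$. By
\eqref{eq:sandwich}, all members of $A$ have $\mu_i<1$. Thus $b<1$, and so
$b\le1/2$. By \eqref{eq:sandwich} again, $A$ contains every agent with
$b-1<\mu_i\le b$.

Call a state $S$ \emph{high} if $g(S)\ge1$ or if all its members have $\mu_i>b$.
The state $A$ is high, and a nonempty high state has mean greater than $b$. It
therefore suffices to show that the successor $S'$ of a nonempty high state $S$ is
high. Let $x>b$ be the mean of $S$ and $k$ its size. If $x\ge b+1$, all members of
$S'$ have $\mu_i>x-1\ge b$, and we are done.

Assume $x<b+1$. A member of $S'$ with $\mu_i\le b$ has $\mu_i>x-1>b-1$, so it
belongs to $A$. Hence
\[
g(S')\ge g(A)-g(L),\qquad\text{where }L=\{i\in A\setminus S':\mu_i>b\}.
\]
Every $i\in L$ satisfies $x-1<b<\mu_i<1<x+1$. Such an agent would have entered had
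it been an outsider of $S$. So $L$ consists of members of $S$ that exit.

\paragraph{Case (I): $g(S)<1$.}
Then all members of $S$ lie above $b$, so $g(L)\le g(S)<1$.

\paragraph{Case (II): $g(S)\ge1$.}
Then $x\ge b+1/k$, so every $i\in L$ has $\mu_i<1<x+1-1/k$. By \eqref{eq:exit}, it
must have $\mu_i<x-1+1/k<b+1/k$. Since $|L|\le k$, we get $g(L)\le1$.

\medskip
In both cases $g(S')\ge1$, so $S'$ is high.
\end{proof}

\begin{theorem}\label{thm:myopic}
Let all agents follow the myopic strategy, with arbitrary real means and any
initial state. At all but at most $8m$ stages $t\ge2$, the state $\Omega^t$ is
either the empty equilibrium or an $\varepsilon_t$-equilibrium with
\[
\varepsilon_t=\frac{4}{\min\{k_{t-1},k_t\}} .
\]
\end{theorem}

\begin{proof}
Call $t\ge1$ an \emph{upward jump} if it satisfies the hypothesis of
Lemma~\ref{lem:barrier}. Define downward jumps by reflection. By the lemma, the
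intervals $I_t=[\bmu^t,\bmu^t+1/k_t]$ of the upward jumps are pairwise disjoint.

For $t\ge1$, the means in $\Omega^t$ span less than $2$ by \eqref{eq:sandwich}.
Each is therefore within $2(1-1/k_t)$ of $\bmu^t$, and within $2$ of every point
of $I_t$. So the function $N(x)=|\{i:|\mu_i-x|\le2\}|$ is at least $k_t$ on $I_t$,
and $\int_{I_t}N\ge1$. Since $\int_{\mathbb R}N=4m$, there are at most $4m$ upward
jumps. The same bound holds for downward jumps.

Now let $t\ge2$, and suppose that $\Omega^t\ne\emptyset$ and $t-1$ is not a jump.
With $\kappa=\min\{k_{t-1},k_t\}$, we have $|\bmu^t-\bmu^{t-1}|<3/\kappa$. A
member of $\Omega^t$ has $|\mu_i-\bmu^{t-1}|<1$, so its gain is
$|\mu_i-\bmu^t|-1+1/k_t<4/\kappa$. An outsider has
$|\mu_i-\bmu^{t-1}|>1-1/\kappa$, so its gain is
$\frac{k_t}{k_t+1}(1-|\mu_i-\bmu^t|)<4/\kappa$.
\end{proof}

In particular, the bound holds at every stage after a finite time. Its order
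cannot be improved: in Example~\ref{ex:cycle}, the gain
$1/(2m)=1/(6\min\{k_{t-1},k_t\})$ occurs at every second stage.

\subsection{Staggered Myopic Strategy}

The cycle in Example~\ref{ex:cycle} persists because simultaneous switches move
the mean in opposite directions. We therefore sort the profitable switches of a
state by direction. An entry or exit is \emph{upper} if the agent lies above the
current mean, and \emph{lower} if it lies below. These terms always refer to
profitable switches. Upper entries and lower exits are \emph{upward} switches.
Lower entries and upper exits are \emph{downward} switches.

Algorithm~\ref{alg} alternates between the two directions until the mean fails to
move, and then returns to the myopic strategy.

\begin{algorithm}[ht]
\caption{The staggered myopic strategy for agent $i$}\label{alg}
if a broadcast reports no participants, stay out from then on\;
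at stage $1$, participate if and only if $|\mu_i-\bmu^0|<1$\;
\For{$t=2,3,\dots$}{
  use $k_{t-1}$ and $\bmu^{t-1}$ to evaluate the switch by \eqref{eq:enter} or
  \eqref{eq:exit}\;
  \uIf{$\bmu^u=\bmu^{u-1}$ for some $2\le u<t$}{switch if it is profitable\;}
  \uElseIf{$t$ is even}{switch if it is profitable and upward\;}
  \Else{switch if it is profitable and downward\;}
}
\end{algorithm}

The resulting dynamics is improving, including at stage $1$. Besides its own
action, an agent stores the previous mean, the parity of $t$, and one bit
recording whether the mean has ever stood still.

\begin{definition}
A \emph{block} $[p,q]$ is a nonempty state $\{p,\dots,q\}$ that does not separate
agents with equal means. An \emph{up-step} executes all upward switches of a
state, and a \emph{down-step} executes all downward switches. A block is
\emph{rising} if it has no downward switch, and \emph{falling} if it has no upward
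switch.
\end{definition}

In a block, every profitable switch is either upward or downward. The next two
lemmas also hold after reflection, which exchanges up with down and upper with
lower.

\begin{lemma}\label{lem:step}
Let $\Omega'$ result from the block $\Omega=[p,q]$ by an up-step.
\begin{enumerate}
\item $\Omega'$ is a block $[p',q']$ with $p\le p'\le q\le q'$. If
$\Omega'\ne\Omega$, then $\bmu(\Omega')>\bmu(\Omega)$ and
$\Phi(\Omega')<\Phi(\Omega)$.
\item If $\Omega$ has an upper entry, or has no upper exit, then $\Omega'$ has no
upper exit.
\item If $\Omega$ has a lower exit, or has no lower entry, then $\Omega'$ has no
lower entry.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\le j$, let $M(i,j)$ be the average of $\mu_i,\dots,\mu_j$. It is
nondecreasing in both arguments. Put $x=M(p,q)$. The members that exit are those
below $x-1+1/|\Omega|\le x$, and the outsiders that enter are those in
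$(\mu_q,x+1)$. Hence $\Omega'$ is a block of the stated form. Removed agents lie
below $x$ and added agents lie above it, so any change raises the mean.

For an exiting agent $j$, that is, for $p\le j<p'$, Eq.~\eqref{eq:loo} gives
\begin{equation}\label{eq:left}
M(j+1,q')\ge M(j+1,q)\ge\bmu(\Omega\setminus\{j\})>\mu_j+1 .
\end{equation}
To compare potentials, carry out the step one agent at a time. First add
$i=q+1,\dots,q'$ in order. Each entry is profitable, since
$0\le\mu_i-M(p,i-1)\le\mu_i-x<1$. Then remove $j=p,\dots,p'-1$ in order. Each exit
is profitable by \eqref{eq:left}. By Lemma~\ref{lem:switch}, each of these
switches decreases $\Phi$. This proves (1).

For (2), we may assume $p'<q'$. By \eqref{eq:exit} and \eqref{eq:loo}, it suffices
to show that $M(p',q'-1)\ge\mu_{q'}-1$. If $q'>q$, then
$M(p',q'-1)\ge x>\mu_{q'}-1$. If $q'=q$, then $\Omega$ has no upper entry, so by
hypothesis it has no upper exit. Thus $M(p',q-1)\ge M(p,q-1)\ge\mu_q-1$.

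For (3), we may assume $p'>1$, and it suffices to show that
$M(p',q')\ge\mu_{p'-1}+1$. If $p'>p$, this follows from \eqref{eq:left} with
$j=p'-1$. If $p'=p$, then by hypothesis $\Omega$ has no lower entry. Thus
$M(p,q')\ge x\ge\mu_{p-1}+1$.
\end{proof}

\begin{lemma}\label{lem:sweep}
From a rising block $[p,q]$, the myopic strategy reaches a nonempty equilibrium
within $2m-p-q$ stages. From a falling block, it does so within $p+q-2$ stages. In
both cases $\Phi$ never increases.
\end{lemma}

\begin{proof}
On a rising block, a myopic stage is an up-step. By Lemma~\ref{lem:step}, the
result is again a rising block and $\Phi$ does not increase. Unless the state is
an equilibrium, $p+q$ grows by at least one, and it cannot exceed $2m$. The
falling case follows by reflection.
\end{proof}

It remains to account for the alternating stages. We show that each of them
reduces the bound on the final sweep by one.

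\begin{theorem}\label{thm:main}
Let all agents follow Algorithm~\ref{alg}, with arbitrary real means and any
initial state. There is an exact equilibrium $\Omega^*$ such that
$\Omega^t=\Omega^*$ for all $t\ge2m$. If $\Omega^0\ne\emptyset$ and
$B(\bmu^0)\ne\emptyset$, then $\Omega^*$ is nonempty and
$\Phi(\Omega^*)\le Q(\bmu^0)+H_m$.
\end{theorem}

\begin{proof}
If $\Omega^0$ or $B(\bmu^0)$ is empty, then $\Omega^1$ is the empty equilibrium.
Otherwise $\Omega^1=B(\bmu^0)$ is a block. From stage $2$ on, the agents alternate
up-steps and down-steps, starting with an up-step. By Lemma~\ref{lem:step}(1), the
states remain blocks, $\Phi$ does not increase, and the mean stands still exactly
when nobody switches. Call such a step \emph{idle}.

Suppose that the first $w\ge0$ alternating steps are not idle, and let $[p,q]$ be
the block after them. We distinguish two cases.

\paragraph{Case (I): nobody exits at stage $2$.}
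After an up-step with an entry, there is no upper exit, by
Lemma~\ref{lem:step}(2). So the following down-step consists only of entries. By
reflection, a down-step with an entry is followed by an up-step consisting only of
entries. Thus all $w$ steps enlarge the block, and $q-p\ge w$. Consequently,
\[
2m-p-q\le2m-2p-w\le2m-2-w,\qquad p+q-2\le2q-w-2\le2m-2-w .
\]

\paragraph{Case (II): somebody exits at stage $2$.}
After an up-step with an exit, there is no lower entry, by
Lemma~\ref{lem:step}(3). So the following down-step consists only of exits, and
the reflected statement holds as well. Thus each of the $w$ steps contains an
exit, and all but the first contain only exits. Every up-step raises the lower
endpoint and every down-step lowers the upper endpoint. Neither movement is
reversed later in these $w$ steps. Hence $p\ge1+\lceil w/2\rceil$ and
$q\le m-\lfloor w/2\rfloor$, and so
\[
2m-p-q\le2m-2p\le2m-2-w\quad(w\text{ odd}),
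\]
\[
p+q-2\le2q-2\le2m-2-w\quad(w\text{ even}).
\]

In both cases $w$ is bounded, so we may take it maximal. Stage $w+2$ is then idle.
If $w$ is odd, this stage is a down-step, so $[p,q]$ is rising. If $w$ is even,
$[p,q]$ is falling. From stage $w+3$ on, the agents follow the myopic strategy. By
Lemma~\ref{lem:sweep} and the displayed bounds, they reach a nonempty equilibrium
by stage $(w+2)+(2m-2-w)=2m$. Finally,
$\Phi(\Omega^*)\le\Phi(\Omega^1)\le Q(\bmu^0)+H_m$ by \eqref{eq:ball}.
\end{proof}

From a nonempty start, the outcome is empty only if $B(\bmu^0)=\emptyset$. In that
event the myopic strategy also empties the system at stage $1$. For evenly spaced
means with spacing less than $2$, this never happens. If in addition $k^*$ is
unique and odd, the outcome maximizes welfare exactly, by \cite[Theorem~2]{ynw}.

We next show that even a fully informed coordinator cannot improve the constant
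$2$ by scheduling profitable switches.

\begin{theorem}\label{thm:lower}
For infinitely many $m$, there are real means and an initial block from which
every improving dynamics needs at least $2m-O(m/\log m)$ stages to reach an
equilibrium.
\end{theorem}

\begin{proof}
We build a path on which exactly one switch is profitable at each state, and on
which almost every agent both enters and exits. Let $K$ be a large integer, and
put
\[
D=K^{1/3},\qquad\tau=\lfloor(K\ln K)/10\rfloor,\qquad\gamma=\frac1K+\frac1{9DK}.
\]
All constants implied by $O(\cdot)$ are absolute. The state $\Omega^0$ consists of
$K$ agents with $\mu_j=2j/(K+1)$, so $\bmu^0=1$. Given $\Omega^t$, put
$\delta_t=k_t-K$, and let $e_t=\bmu^t-1+1/k_t$ be the threshold for a lower exit.
Step $t$ produces $\Omega^{t+1}$ as follows. If the lowest member lies below
$e_t$, remove it. Otherwise create a new member with mean
\[
\bmu^t+1-\xi_t,\qquad\text{where }\xi_t=\frac{2D-\delta_t}{8DK}.
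\]
When $|\delta_t|\le D$, we have $1/(8K)\le\xi_t\le3/(8K)$.

\paragraph{Step 1: local estimates.}
Suppose that $|\delta_u|\le D$ for all $u\le t$. We prove the following by
induction on $t$.
\begin{enumerate}
\item[(i)] At most one member of $\Omega^t$ lies below $e_t$, and no member of
$\Omega^{t+1}$ does.
\item[(ii)] $\bmu^{t+1}-\bmu^t=1/k_t+O(K^{-2})$. Both this difference and
$e_{t+1}-e_t$ equal $1/K+O(D/K^2)$ and lie in $(0,\gamma)$.
\item[(iii)] Among the agents that exist after step $t$, each lies at least
$\gamma$ above its predecessor.
\end{enumerate}
The members of $\Omega^t$ are at least $\gamma$ apart and lie above $e_t-\gamma$.
This is immediate for $t=0$, and otherwise follows from the induction hypothesis.
It gives (i). It also shows that the agent moved at step $t$ is at distance
$1+O(1/K)$ from $\bmu^t$. The mean rises by this distance divided by $k_t\pm1$.
Since $D/K^2=o(1/(DK))$, we obtain (ii).

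For (iii), step $0$ creates an agent at $2-1/(4K)$, which exceeds $\mu_K+\gamma$.
If successive agents are created at steps $u<t$, their gap is
$\bmu^t-\bmu^u+\xi_u-\xi_t$. For $u\le t-2$, this is at least
$7/(4K)-O(D/K^2)\ge\gamma$. For $u=t-1$, we have $\delta_t=\delta_u+1$, so the gap
is $1/K+1/(8DK)+O(D/K^2)\ge\gamma$.

\paragraph{Step 2: the size stays close to $K$.}
We show by induction that $|\delta_t|\le D$ for $t\le\tau$. Assume this for all
earlier times, so that $|\delta_t|\le D+1$. Summing (ii) and using $D^2\le K$, we
get
\begin{equation}\label{eq:drift}
K(\bmu^t-\bmu^s)=(t-s)-\frac1K\sum_{u=s}^{t-1}\delta_u+O(1)
\qquad(0\le t-s\le3K).
\end{equation}
Let $j$ be the lowest member of $\Omega^t$. Agents leave in the order of their
indices.

If $j$ was created at step $s$, then steps $s,\dots,t-1$ removed exactly the
members of $\Omega^s$ and created exactly those of $\Omega^t$. Hence
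$t-s=2K+\delta_s+\delta_t\in[K,3K]$, while $\mu_j=\bmu^s+1+O(1/K)$. If instead
$j\le K$, put $s=0$. Then $\delta_s=0$, $t=2(j-1)+\delta_t\le3K$ and
$K\mu_j=2j+O(1)$. In either case, \eqref{eq:drift} yields
\begin{equation}\label{eq:size}
K(\bmu^t-\mu_j-1)=\delta_t+\delta_s-\frac1K\sum_{u=s}^{t-1}\delta_u+O(1).
\end{equation}
The left side is bounded above by a constant, because $\mu_j>e_t-\gamma$. If step
$t$ is a removal, it is also bounded below by a constant, because $\mu_j<e_t$.

Thus \eqref{eq:size} bounds $\delta_t$ from above at every step, and from below at
removal steps. At other steps, $\delta_t\ge\delta_{t'}-1$, where $t'$ is the last
removal step, and $\delta_t\ge0$ if there has been no removal. Let
$R_t=\max_{0\le u\le t}|\delta_u|$, with $R_t=0$ for $t<0$. For an absolute
constant $C_0$, we obtain
\[
R_t\le R_{t-K}+\frac1K\sum_{u=0}^{t-1}R_u+C_0 .
\]
We have $\sum_{u=0}^{t-1}\exp(3u/K)\le(K/3)\exp(3t/K)$ and $\exp(-3)+1/3<1/2$.
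Induction therefore gives $R_t\le2C_0\exp(3t/K)$. For $t\le\tau$ and large $K$,
this is at most $2C_0K^{3/10}\le D$.

\paragraph{Step 3: the path is forced.}
Consider the game formed by the initial agents and those created at steps
$0,\dots,\tau-1$. Fix $t<\tau$. By (ii), an agent created at a step $u>t$ has mean
$\bmu^u+1-\xi_u>\bmu^t+1$, so it does not profit from entering $\Omega^t$.
Together with (i), this shows that step $t$ executes the only upward switch of
$\Omega^t$. The block $\Omega^0$ is rising, since no agent lies below it and
$\mu_K-\bmu^0=1-2/(K+1)\le1-1/K$. By Lemma~\ref{lem:step}, every $\Omega^t$ is
rising. So each of $\Omega^0,\dots,\Omega^{\tau-1}$ has exactly one profitable
switch.

An improving dynamics can only pause or follow this path, so it needs at least
$\tau$ stages. The number of agents is $m=K+(\tau+\delta_\tau)/2=\Theta(K\log K)$.
Hence $\tau=2m-2K-\delta_\tau=2m-O(m/\log m)$.
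\end{proof}

Finally, we consider the cost of the equilibrium that is reached. No improving
dynamics has a constant-factor guarantee from every initial state. For instance,
if $m-1$ agents lie at $0$ and one lies at $2$, the latter alone is an equilibrium
of cost $m$, while $\OPT\le2$. A random start avoids this obstacle.

\begin{theorem}\label{thm:seed}
Let $\Omega^0$ consist of one agent chosen uniformly at random. Then
Algorithm~\ref{alg} reaches a nonempty equilibrium $\Omega^*$ within $2m$ stages,
and $\E\,C(\Omega^*)\le3\,\OPT$. The constant $3$ is best possible for this
procedure.
\end{theorem}

\begin{proof}
Let $y$ be the mean of the chosen agent. Then $B(y)\ne\emptyset$, so
Theorem~\ref{thm:main} and Lemma~\ref{lem:welfare} apply. Translate so that
$z^*=0$, and write $T^*=T(0)$ and $Q^*=Q(0)$.

We first bound $\E\,Q(y)$. Put $u_i=\min\{1,|\mu_i|\}$. Let $v_i=\mu_i$ if
$|\mu_i|<1$, and $v_i=0$ otherwise. For all $i$ and $j$,
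\begin{equation}\label{eq:pair}
2\min\{1,(\mu_i-\mu_j)^2\}\le u_i^2+u_i+u_j^2+u_j-u_iu_j-3v_iv_j .
\end{equation}
Indeed, if $|\mu_i|\ge1$, the right side is $2+u_j^2$, and the case $|\mu_j|\ge1$
is symmetric. Suppose that both means lie in $(-1,1)$. If $\mu_i\mu_j\le0$, the
right side is $\sigma^2+\sigma$ with $\sigma=|\mu_i-\mu_j|$, which suffices. If
$\mu_i\mu_j>0$, it is $(u_i-u_j)^2+u_i+u_j-2u_iu_j\ge2(u_i-u_j)^2$. Summing
\eqref{eq:pair} over all ordered pairs and discarding $-3(\sum_iv_i)^2$ gives
\begin{equation}\label{eq:EQ}
\E\,Q(y)\le Q^*+T^*-\frac{(T^*)^2}{2m}\le2T^* .
\end{equation}

Next let $k=|\Omega^*|$ and $\eta=H_m-H_k$. Since $1/j$ decreases in $j$, we have
$\eta\le(m-k)(H_m-1)/(m-1)$. Combining this with $m-k\le Q(y)+\eta$ gives
\[
\eta\le\beta\,Q(y),\qquad\text{where }\beta=\frac{H_m-1}{m-H_m}\le1 .
\]
Lemma~\ref{lem:welfare} with $z=0$ and Eq.~\eqref{eq:EQ} now yield
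\[
\E\,C(\Omega^*)\le1+3T^*+\Big(2\beta T^*-\frac{(T^*)^2}{2m}\Big).
\]
By \eqref{eq:opt}, we are done whenever the bracket is at most $2$.

\paragraph{Case (I): $m\ge7$.}
Here $H_m\le\sqrt m$, because $H_7<2.6<\sqrt7$ and
$1/(m+1)\le\sqrt{m+1}-\sqrt m$ in this range. This inequality is equivalent to
$\beta^2m\le1$. Maximizing over $T^*$ shows that the bracket is at most
$2\beta^2m\le2$.

\paragraph{Case (II): $m\le6$.}
If $T^*\le1$, the bracket is at most $2$. Otherwise $\OPT>2$, and
$C(\Omega^*)\le m<3\,\OPT$.

\medskip
For tightness, let $J$ be large, $K=J^2$ and $\varepsilon=1/(K+3)$. Place $K$
agents at $0$, one agent at $1-\varepsilon$, and $J$ agents at $1+\varepsilon$.
The first group alone shows that $\OPT\le J+2$. An equilibrium that contains the
first group contains the middle agent. It then contains everyone, since
$(1-\varepsilon)/(K+1)>\varepsilon$. Its mean is at least $J/m$, and the
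deviations above and below the mean balance, so it costs at least $2KJ/m$. Every
other equilibrium omits the first group and costs at least $K\ge2KJ/m$.

With probability $J/m$, the chosen agent lies at $1+\varepsilon$. Then $\Omega^1$
consists of the last $J+1$ agents. Its mean is at least $1$ and its members are
within $2\varepsilon$ of each other, so it is an equilibrium. Therefore
\[
\E\,C(\Omega^*)\ge\frac Jm\,K+\Big(1-\frac Jm\Big)\frac{2KJ}{m}=(3-o(1))J .
\qedhere
\]
\end{proof}

\section{Conclusion}

Stable participation does not depend on evenly spaced means or on the parity of
the equilibrium size. For arbitrary real means, agents who see only the size and
the mean of the federation can reach an exact equilibrium within $2m$ stages, which
is asymptotically optimal among improving dynamics. Uneven spacing does reduce
efficiency, by a worst-case factor of $2$ at the best equilibrium and $3$ for the
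staggered strategy started from a random agent. The stage-game results hold in
every dimension, while the bounds on the number of stages use the order of the
line. We leave open whether a polynomial bound holds for vector-valued means, and
which unequal sample sizes still guarantee a nonempty equilibrium.

\end{document}
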